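# A Short Proof of Optimal Online Peak Minimization Using Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer who pays a demand charge can discharge stored energy to lower its peak purchase from the grid, but must do so before future demands are known. Mo, Lin, Chen, and Qin showed that a ratio-pursuing algorithm attains the best competitive ratio (CR) for this problem among all deterministic and randomized algorithms. They also showed that this CR is the unique root of an inventory equation and can be computed by linearly many linear-fractional programs. We give a short, self-contained proof of these results in two steps. First, every competitive algorithm discharges in expectation at least as much as the pursuing algorithm, in every slot. Second, deleting the slots without discharge can only increase the remaining discharges. No derandomization, adversary case analysis, or exchange argument is needed. The results hold when the capacity is positive, below the minimum total demand, and at most what the rate limit allows to be discharged. Under the same conditions, the two steps give an exact formula for the anytime-optimal CR. We also settle the other capacities admitted by the original model, for which the original statement needs a correction.

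## 1 Introduction

Large electricity customers are billed for their peak purchase as well as for their total consumption. Energy storage can lower this peak. However, energy spent on a moderate demand is no longer available when a higher demand arrives. The operator thus faces an online problem whose decisions are linked by a single inventory constraint.

Mo, Lin, Chen, and Qin [10] solved this problem for a store of capacity $c$, a per-slot discharge limit $\bar\delta$, and $T$ demands in a known interval $[\underline d,\overline d]$. Their algorithm pCR-PMD($\pi$) caps each purchase at $\pi$ times the smallest offline peak that is still possible. Let $\Phi(\pi)$ be its worst-case total discharge. Their main result [10, Theorems 4.5 and 4.9] has three parts:

1. The best *competitive ratio* (CR) of any deterministic or randomized algorithm is the unique solution $\pi^*$ of $\Phi(\pi)=c$.
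2. The algorithm pCR-PMD($\pi^*$) attains it.
3. The value $\pi^*$ is the largest optimum of at most $T$ linear-fractional programs.

The result, the algorithm, and the programs are theirs. This paper simplifies the proof, and its contributions are as follows.

▷ In Section 4, we prove all three parts for $0<c<T\underline d$ and $c\le T\bar\delta$. One summation gives the lower bound for deterministic and randomized algorithms together. One deletion of slots gives a formula for $\Phi$, from which we read off the root, its uniqueness, and the programs.

▷ In Section 5, under the same conditions, we apply the two steps after an arbitrary feasible history. We obtain the anytime-optimal CR at slot $t$ exactly from $2(T-t)+1$ linear-fractional programs, whereas [10] searches for it by bisection.

▷ In Section 6, we treat the other capacities allowed by [10], which assumes only $c\le T\underline d$. For these, the equation $\Phi(\pi)=c$ has either no solution or infinitely many solutions $\pi\ge1$. We give the corrected statements, so the conditions above lose nothing of the original theorem.

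Section 7 concludes. The proofs are in the appendix, and Appendices A–E form the complete proof of the main result.

## 2 Related Work

### 2.1 Peak-Demand Charge and Energy Storage

Ref. [1] studied online peak shaving with a battery when the maximum demand is known in advance. Ref. [14] studied peak-minimizing charging of electric vehicles, and Ref. [2] recently added a peak charge to one-way trading.

The closest work is [10]. Its companion [11] maximizes the peak reduction and follows the same proof plan. The results of [10] also appear in a workshop paper [12] and a journal article [13]. We had access only to the abstracts of these two, so our comparisons and statement numbers refer to the arXiv text [10].

### 2.2 Competitive Analysis by Pursuing a Ratio

Algorithms that maintain a fixed ratio to the offline optimum of the input seen so far were used for minimax resource scheduling in [7] and for peak minimization in [14]. Ref. [9] developed this idea, under the name CR-Pursuit, for inventory constraints.

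Both steps of our proof adapt ideas from preemptive scheduling on related machines. Refs. [6] and [4] bound randomized algorithms from below by adding up their guarantees on the prefixes of one input. Ref. [4] matches this bound with a deterministic algorithm whose ratio is given by a linear program. Ref. [5] extends the method to restricted input classes. There the optimal ratio involves subsequences of the input, and these can be dispensed with when passing to a subsequence does not increase the offline optimum. Our contribution is to show that these ideas give a direct proof for the storage problem. We use no theorem from these papers.

## 3 Problem Formulation

### 3.1 Mathematical Model

We use the model of [10]. Write $[T]=\{1,\dots,T\}$ and $[a]^+=\max\{a,0\}$. The demand profile $\boldsymbol d$ lies in $\mathcal D=[\underline d,\overline d]^T$, where $0<\underline d\le\overline d$. The store has capacity $c$ with $0\le c\le T\underline d$ and discharge limit $\bar\delta\in(0,\infty]$.

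At most $T\bar\delta$ can ever be discharged, so replacing $c$ by $\min\{c,T\bar\delta\}$ does not change the problem. Except in Section 6.1, we therefore assume

$$0\le c\le T\min\{\underline d,\bar\delta\}.\tag{1}$$

### 3.2 The Offline Problem and Its Optimal Value

The peak-minimizing storage-discharging (PMD) problem is

$$
\begin{aligned}
\text{PMD:}\quad \min_{\boldsymbol\delta\in\mathbb R^T}\ &\max_{t\in[T]}\,(d_t-\delta_t)\\
\text{subject to}\ &\sum_{t=1}^T\delta_t\le c,\qquad 0\le\delta_t\le\min\{\bar\delta,d_t\}\ \text{ for all }t\in[T].
\end{aligned}
$$

Let $v(\boldsymbol d)$ be its optimal value. We do not need to know an optimal solution. The following description, proven in Appendix A, is enough. Put

$$\Delta=\Big\{\boldsymbol\delta\in\mathbb R^T:\ \sum_{j=1}^T\delta_j=c,\ \ 0\le\delta_j\le\bar\delta\text{ for all }j\Big\}.$$

**Proposition 3.1.** *Under (1), for every $\boldsymbol d\in\mathcal D$,*

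$$v(\boldsymbol d)=\min_{\boldsymbol\delta\in\Delta}\ \max_{j\in[T]}\,(d_j-\delta_j).\tag{2}$$

*In particular, $v$ is continuous, nondecreasing in each coordinate, and invariant under permutations of the coordinates. Moreover, $0\le\underline d-c/T\le v(\boldsymbol d)\le\overline d-c/T$.*

## 4 An Optimal Online Algorithm

### 4.1 Online Setting

An online algorithm $\mathfrak A$ chooses the discharge of slot $t$ from $d_1,\dots,d_t$ and, possibly, its own random choices. Its output must be feasible for PMD on every input. Let $v_{\mathfrak A}(\boldsymbol d)$ be its peak purchase. For $\pi\ge1$, the algorithm is *$\pi$-competitive* if

$$\mathbf E[v_{\mathfrak A}(\boldsymbol d)]\le\pi\,v(\boldsymbol d)\quad\text{for all }\boldsymbol d\in\mathcal D.$$

Its CR is the least such $\pi$. When $v>0$, this is the worst-case ratio used in [10].

For any $\boldsymbol d\in\mathcal D$, define the reference input $\boldsymbol d^t=(d_1,\dots,d_t,\underline d,\dots,\underline d)\in\mathcal D$. In slot $t$, the algorithm pCR-PMD($\pi$) of [10] discharges

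$$\delta_t(\pi,\boldsymbol d)=\big[d_t-\pi\,v(\boldsymbol d^t)\big]^+.$$

It is *feasible* if its output is feasible for PMD on every input. For $\pi\ge0$, its worst-case total discharge is

$$\Phi(\pi)=\max_{\boldsymbol d\in\mathcal D}\ \sum_{t=1}^T\delta_t(\pi,\boldsymbol d).$$

### 4.2 Overview of the Proof

The proof in [10] is organized around a worst-case input for the pursuing algorithm at the critical ratio. It establishes that ratio first, uses the input to drive an adversary, and then rearranges the input. We instead compare discharges on an arbitrary input at an arbitrary ratio. The table shows what this saves.

| Task | Ref. [10] | This paper |
|---|---|---|
| Randomized algorithms | Derandomization by Jensen's inequality (Proposition 4.1) | One summation (Proposition 4.1) |
| Lower bound | Adversary with a case analysis (proof of Theorem 4.5) | The same summation |
| Reduction to $T$ programs | Formula over $2^T$ index sets, then repeated adjacent exchanges (Proposition 4.6, Lemma 4.8) | One deletion (Lemma 4.2) |
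| Uniqueness of the root | Separate monotonicity lemma (Lemma 4.4) | Read off from the same lemma |

The feasibility check for pCR-PMD and the encoding of $v$ by linear constraints are as in [10]. We include their short proofs.

### 4.3 Optimality of pCR-PMD

At slot $t$, an online algorithm cannot tell $\boldsymbol d$ from $\boldsymbol d^t$. To be $\pi$-competitive on $\boldsymbol d^t$, it must discharge at least $\delta_t(\pi,\boldsymbol d)$ in expectation. Summing over $t$ leads to the following proposition, proven in Appendix B.

**Proposition 4.1.** *Under (1), the following are equivalent for every $\pi\ge1$.*

*(a) Some deterministic or randomized online algorithm is $\pi$-competitive.*

*(b) $\Phi(\pi)\le c$.*

*(c) pCR-PMD($\pi$) is feasible and $\pi$-competitive.*

It remains to understand $\Phi$, whose definition involves positive parts. Suppose we delete the slots without discharge and pad the input with $\underline d$ at the end. This can only lower the offline values seen at the remaining slots. Hence the positive parts can be dropped, as the next lemma states. Its proof is in Appendix C.

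**Lemma 4.2.** *Under (1), for every $\pi\ge0$,*

$$\Phi(\pi)=\max_{0\le k\le T,\ \boldsymbol x\in\mathcal D}\ \sum_{i=1}^k\big(x_i-\pi\,v(\boldsymbol x^i)\big).\tag{3}$$

Thus $\Phi$ is an upper envelope of lines in $\pi$. If $c<T\underline d$, the line indexed by $k\ge1$ and $\boldsymbol x$ is strictly decreasing, and it crosses the level $c$ at

$$\rho_k(\boldsymbol x)=\frac{\sum_{i=1}^k x_i-c}{\sum_{i=1}^k v(\boldsymbol x^i)}.$$

The envelope crosses that level where the last of its lines does. This gives the main theorem, proven in Appendix D.

**Theorem 4.3.** *Let $0<c<T\underline d$ and $c\le T\bar\delta$. Then*

$$\pi^*=\max_{k\in[T],\ \boldsymbol x\in\mathcal D}\rho_k(\boldsymbol x)$$

*is the unique solution $\pi\ge0$ of $\Phi(\pi)=c$. It is the best CR among all deterministic and randomized online algorithms for PMD, and pCR-PMD($\pi^*$) attains it.*

### 4.4 Computing the Optimal Competitive Ratio $\pi^*$

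Substituting (2) into $\rho_k$ gives the linear-fractional program of [10] for the index set $[k]$:

$$
\begin{aligned}
\text{CR-Compute}([k]):\quad\max_{\boldsymbol x\in\mathcal D,\ u_i,\ \delta_{ij}}\ &\frac{\sum_{i=1}^kx_i-c}{\sum_{i=1}^ku_i}\\
\text{subject to}\ \ &(\delta_{i1},\dots,\delta_{iT})\in\Delta&&\text{for }i\in[T],\\
&x_j-\delta_{ij}\le u_i&&\text{for }1\le j\le i\le T,\\
&\underline d-\delta_{ij}\le u_i&&\text{for }1\le i<j\le T.
\end{aligned}
$$

We use the same name for its optimal value. The following theorem is proven in Appendix E.

**Theorem 4.4.** *Let $0<c<T\underline d$ and $c\le T\bar\delta$, and put $\tau=\lfloor c/\overline d\rfloor$. Then*

$$\pi^*=\max_{\tau<k\le T}\ \text{CR-Compute}([k]).$$

*For rational data, $\pi^*$ can be computed in time polynomial in $T$ and the bit length of the data.*

## 5 The Anytime-Optimal Competitive Ratio

The same two steps apply in the middle of the horizon. Fix a slot $t$, the demands $d_1,\dots,d_t$, and earlier discharges $\delta_1,\dots,\delta_{t-1}$ that respect the constraints of PMD. The remaining inventory and the peak so far are

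$$r=c-\sum_{i<t}\delta_i,\qquad p=\max_{i<t}\,(d_i-\delta_i),$$

with $p=0$ if $t=1$. Let $\mathcal D_t$ be the set of profiles in $\mathcal D$ that begin with $d_1,\dots,d_t$. As in [10], the *anytime-optimal CR* $\pi_t^*$ is the best worst-case ratio over $\mathcal D_t$ of an online algorithm that continues this history. We prove the following formula in Appendix F.

**Theorem 5.1.** *Let $0<c<T\underline d$ and $c\le T\bar\delta$. Whether or not randomization is allowed,*

$$\pi_t^*=\max\left\{1,\ \ \frac{p}{v(\boldsymbol d^t)},\ \ \max_{\substack{s\in\{t,t+1\},\ s\le k\le T\\ \boldsymbol x\in\mathcal D_t}}\frac{\sum_{i=s}^kx_i-r}{\sum_{i=s}^kv(\boldsymbol x^i)}\right\}.\tag{4}$$

*This ratio is attained by discharging $\delta_i(\pi_t^*,\boldsymbol x)$ in every slot $i\ge t$ of the input $\boldsymbol x$.*

There are $2(T-t)+1$ pairs $(s,k)$ in (4). Each gives a program with the constraints of CR-Compute and with $x_1,\dots,x_t$ fixed. As in Appendix E, its value equals the corresponding maximum in (4) when that maximum is positive, and is nonpositive otherwise. So no bisection is needed.

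The anytime-optimal algorithm of [10] discharges $\delta_t(\pi_t^*,\boldsymbol d)$ in slot $t$. The rule that attains $\pi_t^*$ is then still available at slot $t+1$, and pCR-PMD($\pi^*$) is available at slot 1. Hence $\pi^*\ge\pi_1^*\ge\dots\ge\pi_T^*$ along its run, and its CR is $\pi^*$.

## 6 Discussion of the Remaining Capacities

The statements in [10] assume only $c\le T\underline d$. We now cover the capacities left out of Theorems 4.3 and 4.4.

### 6.1 Capacity Above the Total Discharge Limit

Suppose $T\bar\delta<c\le T\underline d$. Discharging $\bar\delta$ in every slot is feasible and optimal, so the best CR is 1. However, $v(\boldsymbol d^t)\ge d_t-\bar\delta>0$ gives $\Phi(\pi)\le T\bar\delta<c$ for all $\pi\ge1$. Also $\Delta$ is empty, so the programs are infeasible. The original statements must therefore be read with $c$ replaced by $T\bar\delta$. After this replacement, Theorems 4.3 and 4.4 apply.

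### 6.2 Extreme Capacities

Under (1), only $c=0$ and $c=T\underline d$ remain. If $c=T\underline d=T\overline d$, there is a single input, its optimal peak is zero, and the problem is trivial. Otherwise, everything survives except the uniqueness of the root, as shown in Appendix G.

**Proposition 6.1.** *Assume (1), $c\in\{0,T\underline d\}$, and $c<T\overline d$. Let $\pi^*$ be the supremum of $\rho_k(\boldsymbol x)$ over the pairs $(k,\boldsymbol x)$ with positive denominator. Then $\pi^*$ is the best deterministic or randomized CR, and pCR-PMD($\pi^*$) attains it. The formula of Theorem 4.4 holds when each program is read as a supremum over points with positive denominator. The solutions $\pi\ge1$ of $\Phi(\pi)=c$ form the interval $[\pi^*,\infty)$.*

## 7 Conclusions and Future Work

We have reproved the optimality theorem of [10] by one summation and one deletion of slots, and identified the capacities for which it holds as stated. For those capacities, the same argument gives the anytime-optimal CR exactly.

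The deletion step uses the symmetry of the slots, while the summation step does not. It would be interesting to find a substitute for the deletion when the demand bounds vary over time, or when the store can be recharged.

## A Proof of Proposition 3.1

Since $c\le T\bar\delta$, every feasible solution of PMD can be increased coordinatewise to a point of $\Delta$. This does not raise its peak.

Conversely, let $\boldsymbol\delta\in\Delta$. The maximum of the numbers $d_j-\delta_j$ is at least their average, and hence at least $\underline d-c/T\ge0$. Replacing each $\delta_j$ by $\min\{\delta_j,d_j\}$ therefore gives a feasible solution with the same peak. This proves (2) and the lower bound on $v$.

The set $\Delta$ is independent of $\boldsymbol d$ and invariant under permutations. So (2) shows that $v$ is nondecreasing, symmetric, and 1-Lipschitz in the maximum norm. The point $(c/T,\dots,c/T)\in\Delta$ gives the upper bound. ∎

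## B Proof of Proposition 4.1

(a)⇒(b). Let $\mathfrak A$ be $\pi$-competitive, and let $Y_t$ be its discharge in slot $t$ on an input $\boldsymbol d$. The inputs $\boldsymbol d$ and $\boldsymbol d^t$ agree through slot $t$, so this discharge has the same distribution on both. Thus

$$d_t-\mathbf E[Y_t]\le\mathbf E[v_{\mathfrak A}(\boldsymbol d^t)]\le\pi\,v(\boldsymbol d^t).\tag{5}$$

As $Y_t\ge0$, we get $\delta_t(\pi,\boldsymbol d)\le\mathbf E[Y_t]$. Summing gives $\sum_t\delta_t(\pi,\boldsymbol d)\le\mathbf E[\sum_tY_t]\le c$.

(b)⇒(c). The inventory constraint holds by (b). The constraints of PMD give $v(\boldsymbol d^t)\ge d_t-\min\{\bar\delta,d_t\}\ge0$. Since $\pi\ge1$, it follows that $0\le\delta_t(\pi,\boldsymbol d)\le\min\{\bar\delta,d_t\}$. Finally, the purchase in slot $t$ is at most $\pi v(\boldsymbol d^t)\le\pi v(\boldsymbol d)$, by monotonicity.

(c)⇒(a) is immediate. ∎

## C Proof of Lemma 4.2

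Each sum in (3) is at most $\sum_{i=1}^T[x_i-\pi v(\boldsymbol x^i)]^+\le\Phi(\pi)$.

Conversely, given $\boldsymbol d\in\mathcal D$, let $t_1<\dots<t_k$ be the slots with $\delta_t(\pi,\boldsymbol d)>0$, where $k=0$ is allowed. Put

$$\boldsymbol x=(d_{t_1},\dots,d_{t_k},\underline d,\dots,\underline d)\in\mathcal D.$$

Lowering to $\underline d$ all entries of $\boldsymbol d^{t_i}$ outside the slots $t_1,\dots,t_i$ produces a permutation of $\boldsymbol x^i$. Hence $v(\boldsymbol x^i)\le v(\boldsymbol d^{t_i})$, and

$$\sum_{t=1}^T\delta_t(\pi,\boldsymbol d)=\sum_{i=1}^k\big(d_{t_i}-\pi v(\boldsymbol d^{t_i})\big)\le\sum_{i=1}^k\big(x_i-\pi v(\boldsymbol x^i)\big).\qquad∎$$

## D Proof of Theorem 4.3

As $c<T\underline d$, the function $v$ is positive and continuous on the compact set $\mathcal D$. So the maximum defining $\pi^*$ exists. Since $v\le\overline d-c/T$, we have $\pi^*\ge\rho_T(\overline d,\dots,\overline d)\ge1$. By Lemma 4.2,

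$$\Phi(\pi)-c=\max\Big\{-c,\ \max_{k\in[T],\,\boldsymbol x\in\mathcal D}\big(\rho_k(\boldsymbol x)-\pi\big)\sum_{i=1}^kv(\boldsymbol x^i)\Big\}.$$

Here $c>0$, the sums are positive, and the inner maximum is attained. Thus $\Phi(\pi)-c$ has the same sign as $\pi^*-\pi$, and $\pi^*$ is its unique root. By Proposition 4.1, a $\pi$-competitive algorithm exists exactly when $\pi\ge\pi^*$, and pCR-PMD($\pi^*$) is feasible and $\pi^*$-competitive. ∎

## E Proof of Theorem 4.4

Fix $\boldsymbol x$ and $u_1,\dots,u_T$. By (2), the constraints of CR-Compute can be met by some $\delta_{ij}$ exactly when $u_i\ge v(\boldsymbol x^i)$ for all $i$. When the numerator is positive, the best choice is $u_i=v(\boldsymbol x^i)$, which gives the value $\rho_k(\boldsymbol x)$.

For $k>\tau$ we have $k\overline d>c$, so positive numerators occur and $\text{CR-Compute}([k])=\max_{\boldsymbol x}\rho_k(\boldsymbol x)$. For $k\le\tau$ we have $\rho_k\le0<\pi^*$. This proves the formula.

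For the running time we use two standard facts. A linear-fractional program over a nonempty polyhedron on which its denominator is positive has the same value as a linear program with one more variable and two more constraints [3, Section 4.3.2]. Rational linear programs are solvable in polynomial time [8]. We have at most $T$ programs, each with $O(T^2)$ variables and constraints. ∎

## F Proof of Theorem 5.1

Let $\sigma$ be the right side of (4), and suppose that some continuation has ratio $\pi$ on $\mathcal D_t$. Its output is feasible offline, so $\pi\ge1$. The input $\boldsymbol d^t\in\mathcal D_t$ gives $p\le\pi v(\boldsymbol d^t)$. For $\boldsymbol x\in\mathcal D_t$ and $i\ge t$, we have $\boldsymbol x^i\in\mathcal D_t$, so (5) gives $x_i-\mathbf E[Y_i]\le\pi v(\boldsymbol x^i)$. Summing over $s\le i\le k$ and using $\sum_{i\ge t}Y_i\le r$ yields $\pi\ge\sigma$.

Conversely, discharge $\delta_i(\sigma,\boldsymbol x)$ in each slot $i\ge t$ of $\boldsymbol x\in\mathcal D_t$. As in Appendix B, the per-slot constraints hold and these purchases are at most $\sigma v(\boldsymbol x)$. The earlier purchases are at most $p\le\sigma v(\boldsymbol d^t)\le\sigma v(\boldsymbol x)$.

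It remains to check the inventory. Let $t_1<\dots<t_m$ be the slots after $t$ with positive discharge, and put

$$\boldsymbol y=(d_1,\dots,d_t,x_{t_1},\dots,x_{t_m},\underline d,\dots,\underline d)\in\mathcal D_t.$$

Then $\boldsymbol y^t=\boldsymbol x^t$, and $v(\boldsymbol y^{t+i})\le v(\boldsymbol x^{t_i})$ for $1\le i\le m$ as in Appendix C. Let $s=t$ if the discharge in slot $t$ is positive, and $s=t+1$ otherwise. We obtain

$$\sum_{i=t}^T\delta_i(\sigma,\boldsymbol x)\le\sum_{i=s}^{t+m}\big(y_i-\sigma v(\boldsymbol y^i)\big)\le r.$$

The last step follows from the definition of $\sigma$, or from $r\ge0$ if the sum is empty. ∎

## G Proof of Proposition 6.1

An optimal offline solution for $\boldsymbol x^k$ shows that $\sum_{i=1}^kx_i-c\le k\,v(\boldsymbol x^k)$. Hence a pair $(k,\boldsymbol x)$ with zero denominator has a nonpositive numerator, and every other pair has $\rho_k(\boldsymbol x)\le T$. The pair with $k=T$ and $\boldsymbol x=(\overline d,\dots,\overline d)$ has positive numerator $T\overline d-c$, and its ratio is at least 1 by Proposition 3.1. So $1\le\pi^*\le T$.

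By Lemma 4.2, for $\pi\ge1$ we have $\Phi(\pi)\le c$ exactly when $\pi\ge\pi^*$. Proposition 4.1 now gives the claims about the best CR. The proof of the formula in Appendix E carries over with suprema, because a positive numerator forces a positive denominator.

Finally, $\Phi(\pi)\ge c$ for every $\pi\ge1$. This is clear if $c=0$. If $c=T\underline d$, then $v(\underline d,\dots,\underline d)=0$, so pCR-PMD($\pi$) discharges $T\underline d=c$ on this constant input. Therefore, for $\pi\ge1$, the equation $\Phi(\pi)=c$ holds exactly when $\pi\ge\pi^*$. ∎
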